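# The price of monotonicity in robust response-guided dosing

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust response-guided dosing, the dose-response distribution is only known to lie in an uncertainty set. For interval sets and ordered dose-response curves, giving sicker patients higher doses is known to be optimal. For general sets this can fail. We determine, up to a universal constant, the worst-case relative loss from insisting on it. We assume monotone convex dose-response, nonnegative increasing convex disutilities, and a marginal drug efficacy that varies by a factor of at most $R$ across dose-response parameters. For every uncertainty set and every number of sessions, we construct a monotone policy that is within an explicit factor $\Gamma(R)\le R\ln R/(R-1)$ of the robust optimum. This factor has order $\ln R/\ln\ln R$ for large $R$, and we prove that no smaller order is possible.

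**Keywords:** robust Markov decision processes; monotone policies; approximation guarantees; medical treatment planning

## 1 Background and motivation

Response-guided dosing (RGD) selects the dose in each treatment session after the patient's disease condition has been measured. A dosing policy is *monotone* if, within each session, a worse condition never receives a lower dose. Such a policy can be written as an escalation chart and explained to a patient. Kotas and Ghate [5] formulated RGD as a stochastic dynamic program (DP). They proved, under convexity assumptions, that a monotone policy is optimal when the probability mass function (pmf) of the dose-response parameter is known.

In practice this pmf is estimated. Sinha, Kotas, and Ghate [8] therefore placed it in an uncertainty set, following the robust DP framework of Iyengar [4] and Nilim and El Ghaoui [6]. They recovered monotonicity for interval sets by showing that a single pmf is worst in every session, for every condition, and at every dose. Bäuerle and Glauner [2] use stochastic orders to identify worst-case distributions in more general models. Sinha et al. cautioned that their structural results might not extend to entropy, likelihood, or ellipsoidal sets, where the worst-case pmf changes with the condition and the dose.

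The obstacle is that the worst-case pmf for a sicker patient can be one under which the drug works less well. The optimal dose may then fall as the disease worsens. A decision-maker who needs a monotone protocol must therefore ask how much is lost by using one. Garcia et al. [3] studied this kind of loss for Markov decision processes in hypertension, where they optimized over monotone policies and called the loss the price of interpretability. We know of no earlier bound on it for robust RGD with general uncertainty sets. It is not evident that a bound independent of the number of sessions should exist, because a dosing error changes the conditions visited later and the errors can compound.

We show that the loss is controlled by a single property of the drug. This is the ratio $R$ between the largest and smallest marginal effect of a dose, taken over the values of the dose-response parameter. Under the convexity and monotonicity assumptions of [5, 8], Section 3 constructs a monotone policy whose worst-case disutility is at most $\Gamma(R)$ times the optimum. The factor does not depend on the uncertainty set, the number of sessions, the number of parameter values, or the disutility functions. It tends to 1 as $R\to1$, is below 1.38 at $R=2$, and is below 3.83 at $R=100$. A corollary covers drugs to which some patients do not respond at all.

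Section 4 proves a matching lower bound. For every $R>1$, the worst-case relative loss of the best monotone policy is at least a universal constant times $\Gamma(R)-1$. In particular, the price of monotonicity is unbounded and has exact order $\ln R/\ln\ln R$. We close with numerical values for standard dose-response functions.

## 2 Review of the robust model

Sessions are indexed by $t=1,\dots,T$. In session $t$, the decision-maker observes the disease condition $x_t\in\mathbb R$, where larger values are worse, and selects a dose $d_t\in D\triangleq[0,\bar d]$. The next condition is $x_{t+1}=x_t+f(d_t;\Theta_t)$. The parameter $\Theta_t$ takes values in a finite set $\Omega$, and its pmf lies in a nonempty compact set $\mathcal P$. The initial condition lies in a compact interval $X$. We let later conditions range over $\mathbb R$, so that the dynamics need no boundary convention.

A dose $d$ has disutility $c(d)\ge0$, and a final condition $x$ has disutility $h(x)\ge0$. The robust Bellman's equations are

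$$J_t(x)=\min_{d\in D}Q_t(x,d),\qquad Q_t(x,d)\triangleq c(d)+\max_{p\in\mathcal P}\sum_{\theta\in\Omega}p(\theta)J_{t+1}(x+f(d;\theta)),\tag{1}$$

with $J_{T+1}=h$. For a policy $\pi=(\pi_1,\dots,\pi_T)$ with $\pi_t:\mathbb R\to D$, the worst-case disutility is given by

$$V^\pi_t(x)=c(\pi_t(x))+\max_{p\in\mathcal P}\sum_{\theta\in\Omega}p(\theta)V^\pi_{t+1}(x+f(\pi_t(x);\theta)),\tag{2}$$

with $V^\pi_{T+1}=h$. The policy is monotone if every $\pi_t$ is increasing. The words "increasing" and "decreasing" are used in the weak sense, and $x^+\triangleq\max\{x,0\}$. We retain two assumptions from [5, 8].

**Assumption 2.1** (Dose-response). *For each $\theta\in\Omega$, the function $f(\cdot;\theta)$ is continuous, decreasing, and convex on $D$.*

**Assumption 2.2** (Disutilities). *The functions $c:D\to\mathbb R_+$ and $h:\mathbb R\to\mathbb R_+$ are continuous, increasing, and convex.*

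Backward induction shows that $Q_t$ is continuous and jointly convex, and that $J_t$ is finite, nonnegative, increasing, and convex. The following result is our point of departure, although our proofs do not use it.

**Theorem 2.3** (Theorem 3.2 in Sinha et al. [8]). *Let Assumptions 2.1 and 2.2 hold, let $f(d;\cdot)$ be decreasing for each $d$, and let $\mathcal P$ consist of all pmfs satisfying given bounds $p_L\le p\le p_H$. Then a monotone policy is optimal.*

## 3 A near-optimal monotone policy

We now drop both the interval structure and the ordering of the dose-response curves. In their place, we bound how much the effect of additional drug can vary.

**Assumption 3.1** (Efficacy ratio $R$). *There is a number $R>1$ such that, for all doses $d'<d$ and all $\theta,\theta'\in\Omega$,*

$$f(d';\theta)-f(d;\theta)\le R\,\big[f(d';\theta')-f(d;\theta')\big].$$

This assumption places no restriction on the untreated progression $f(0;\theta)$. Define

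$$\Gamma(R)\triangleq\min_{1\le z\le R}\ \frac{z-1+\ln(R/z)}{\ln z+1/z-1/R}.\tag{3}$$

The choices $z=1$ and $z=\ln R/\ln\ln R$ give, respectively,

$$\Gamma(R)\le\frac{R\ln R}{R-1}\le1+\ln R,\qquad\Gamma(R)\le(1+o(1))\frac{\ln R}{\ln\ln R}\quad\text{as }R\to\infty.\tag{4}$$

**Theorem 3.2.** *Under Assumptions 2.1, 2.2, and 3.1, for every uncertainty set $\mathcal P$ and every $T$, there is a monotone policy $\pi$ such that*

$$V_1^\pi(x)\le\Gamma(R)\,J_1(x)\qquad\text{for all }x\in X.$$

The idea is to index conditions by the slope $m$ of $J_t$. Optimal doses may oscillate in $m$, but their disutility cannot fall when $m$ is multiplied by more than $R$. A moving average over a window of length $\ln R$ in $\ln m$ is therefore monotone. We treat the patient as the average of a cohort of hypothetical patients, one for each slope in this window, each of whom is dosed optimally. The cohort's total disutility pays for the real patient's doses. The factor $\Gamma(R)$ is incurred only once, when the cohort is formed.

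Two standard tools enter the proof. Claim 1 is an exchange argument in the style of Topkis [9]. The cohort's disutility is an infimal convolution [7], an operation also used to model risk sharing [1].

**Proof of Theorem 3.2:** Let $\bar x$ exceed every condition reachable from $X$. Adding $((x-\bar x)^+)^2$ to $h$ changes neither $J_1$ nor any $V^\pi_1$ on $X$. We may thus assume that $h(x)/x\to\infty$ as $x\to\infty$. Each $J_t$ has the same property because $J_t(x)\ge h(x-T\max|f|)$.

For $m>0$, the function $J_t(x)-mx$ then tends to $+\infty$ as $x\to\pm\infty$. Let $\xi_t(m)$ be its smallest minimizer, and let $\delta_t(m)$ be the smallest optimal dose at $\xi_t(m)$. Thus

$$(\xi_t(m),\delta_t(m))\ \text{ minimizes }\ Q_t(x,d)-mx\ \text{ over }\ \mathbb R\times D.\tag{5}$$

Since $m$ is a subgradient of the finite convex function $J_t$ at $\xi_t(m)$, the function $\xi_t$ is increasing and tends to $\infty$ with $m$. The smallest optimal dose is lower semicontinuous in the condition, so $\delta_t$ is Borel measurable.

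**Claim 1:** If $m'>Rm$, then $c(\delta_t(m'))\ge c(\delta_t(m))$. Consequently, $\int_{1/R}^1c(\delta_t(mw))\,dw/w$ is increasing in $m$.

**Proof of Claim 1:** Write $(x,d)$ and $(x',d')$ for the pairs in (5) at $m$ and $m'$. Suppose that $c(d)>c(d')$, so that $d>d'$. Let $a\triangleq\min_\theta[f(d';\theta)-f(d;\theta)]\ge0$. By Assumption 3.1, every $\theta$ satisfies

$$(x-Ra)+f(d';\theta)\le x+f(d;\theta),\qquad(x'+a)+f(d;\theta)\le x'+f(d';\theta).$$

In (5), compare $(x,d)$ with $(x-Ra,d')$, and compare $(x',d')$ with $(x'+a,d)$. Since $J_{t+1}$ is increasing, we obtain

$$m'a\le c(d)-c(d')\le mRa.$$

The second inequality forces $a>0$. Hence $m'\le Rm$, a contradiction.

Now put $k(s)\triangleq c(\delta_t(e^s))$, which is bounded. For $r>\ln R$ and $s<s'$,

$$\int_{s'-r}^{s'}k-\int_{s-r}^{s}k=\int_s^{s'}[k(v)-k(v-r)]\,dv\ge0.$$

Letting $r\downarrow\ln R$ and changing variables proves the second statement.

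**End of Proof of Claim 1.**

Let $z$ attain the minimum in (3). On $[1/R,1]$, define $g(w)\triangleq1$ for $w<1/z$ and $g(w)\triangleq1/w$ for $w\ge1/z$. Its integral is $Z\triangleq\ln z+1/z-1/R$. Let $W$ be a random variable with density $g/Z$. Then

$$1\le g(w)\le1/w,\qquad\mathbb E[1/W]=\Gamma(R).\tag{6}$$

The variable $W$ only serves to label the cohort, and the policy will be deterministic. Define the cohort's average condition and a dose budget by

$$\hat x_t(m)\triangleq\mathbb E[\xi_t(mW)],\qquad b_t(m)\triangleq\frac1Z\int_{1/R}^1c(\delta_t(mw))\,\frac{dw}{w}.\tag{7}$$

Jensen's inequality and the two bounds on $g$ in (6) give

$$c\big(\mathbb E[\delta_t(mW)]\big)\le\mathbb E[c(\delta_t(mW))]\le b_t(m)\le\mathbb E\left[\frac{c(\delta_t(mW))}{W}\right].\tag{8}$$

Let $\hat d_t(m)$ be the largest dose whose disutility is at most $b_t(m)$. By (8), it exists and satisfies $\hat d_t(m)\ge\mathbb E[\delta_t(mW)]$. By Claim 1, it is increasing in $m$.

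The function $\hat x_t$ is increasing and unbounded above. It is also continuous, by dominated convergence, because $W$ has a density and $\xi_t$ has at most countably many discontinuities. Let $x_t^0\triangleq\lim_{m\downarrow0}\hat x_t(m)\ge-\infty$. For each $x>x_t^0$, choose $m$ with $\hat x_t(m)=x$ and set

$$\pi_t(x)\triangleq\hat d_t(m).\tag{9}$$

For $x\le x_t^0$, set $\pi_t(x)\triangleq\lim_{m\downarrow0}\hat d_t(m)$. This policy is monotone. To evaluate it, define

$$U_t(x)\triangleq\inf\left\{\mathbb E\left[\frac{J_t(Y)}{W}\right]:\ \mathbb E[Y]\ge x\right\},\tag{10}$$

where $Y$ ranges over bounded Borel functions of $W$.

**Claim 2:** Each $U_t$ is increasing and continuous, and $U_t\le\Gamma(R)J_t$. Moreover, $U_{T+1}\ge h$.

**Proof of Claim 2:** The choice $Y\equiv x$ gives $0\le U_t(x)\le\Gamma(R)J_t(x)$. The feasible set in (10) shrinks as $x$ grows, so $U_t$ is increasing. Convex combinations of feasible functions show that $U_t$ is convex, and hence continuous. Finally, since $h\ge0$ and $W\le1$, every feasible $Y$ satisfies $\mathbb E[h(Y)/W]\ge\mathbb E[h(Y)]\ge h(x)$.

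**End of Proof of Claim 2.**

**Claim 3:** For all $t\le T$, $x\in\mathbb R$, and $p\in\mathcal P$,

$$c(\pi_t(x))+\sum_\theta p(\theta)U_{t+1}(x+f(\pi_t(x);\theta))\le U_t(x).\tag{11}$$

**Proof of Claim 3:** Fix $m>0$, and write $x=\hat x_t(m)$, $d=\hat d_t(m)$, $Y=\xi_t(mW)$, and $\delta=\delta_t(mW)$. By the definition of $\xi_t$, every $Y'$ that is feasible in (10) satisfies

$$\frac{J_t(Y')}{W}\ge\frac{J_t(Y)}{W}+m(Y'-Y).$$

As $\mathbb E[Y']\ge x=\mathbb E[Y]$, it follows that $U_t(x)=\mathbb E[J_t(Y)/W]$.

Next, since $d\ge\mathbb E[\delta]$, Assumption 2.1 gives

$$\mathbb E[Y+f(\delta;\theta)]\ge x+f(\mathbb E[\delta];\theta)\ge x+f(d;\theta)\qquad\text{for every }\theta.$$

Thus $Y+f(\delta;\theta)$ is feasible in the definition of $U_{t+1}(x+f(d;\theta))$. Combining this with $c(d)\le b_t(m)$ and (8), we get

$$\begin{aligned}c(d)+\sum_\theta p(\theta)U_{t+1}(x+f(d;\theta))&\le\mathbb E\left[\frac{c(\delta)+\sum_\theta p(\theta)J_{t+1}(Y+f(\delta;\theta))}{W}\right]\\&\le\mathbb E\left[\frac{Q_t(Y,\delta)}{W}\right]=\mathbb E\left[\frac{J_t(Y)}{W}\right]=U_t(x).\end{aligned}$$

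This proves (11) for $x>x_t^0$.

If $x_t^0$ is finite, letting $m\downarrow0$ proves (11) at $x_t^0$. Also, $\hat x_t(m)\le\xi_t(m)\le\hat x_t(Rm)$, so $\xi_t(m)\to x_t^0$, and hence $x_t^0$ minimizes $J_t$. For $x<x_t^0$, we therefore have $U_t(x)\ge\Gamma(R)J_t(x_t^0)\ge U_t(x_t^0)$. The left side of (11) is no larger at $x$ than at $x_t^0$, so (11) holds at $x$ as well.

**End of Proof of Claim 3.**

Backward induction in (2), using Claims 2 and 3, yields $V_t^\pi\le U_t\le\Gamma(R)J_t$.

**End of Proof of Theorem 3.2.**

Once (1) has been solved, the policy (9) requires only the two moving averages in (7). No further inner problem over $\mathcal P$ has to be solved.

The numerical experiments in [5, 8] use $h(x)=e^x$. In that case, the loss can be charged to the disutility of the doses alone.

**Corollary 3.3.** *Suppose, in Theorem 3.2, that $h(x)=e^x$. Let $C(x)$ be the worst-case expected total dose disutility of an optimal policy started at $x$. Then some monotone policy satisfies $V^\pi_1(x)\le J_1(x)+(\Gamma(R)-1)\,C(x)$ on $X$.*

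**Proof of Corollary 3.3:** Here $h$ needs no modification. Put $s\triangleq-\mathbb E[\ln W]$. Jensen's inequality, applied to $\exp(Y-\ln W)$, gives $U_{T+1}(x-s)\ge e^x$. By (11), the shifted policy $x\mapsto\pi_t(x-s)$ therefore has worst-case disutility at most $U_1(x-s)$. The choice $Y=x+\ln W$ bounds this by $\mathbb E[J_1(x+\ln W)/W]$.

A patient who starts at $x+\ln w$ can be given the doses that the optimal policy gives to one who starts at $x$. This multiplies the terminal disutility by $w$. Hence $J_1(x+\ln w)\le wJ_1(x)+(1-w)C(x)$ for $0<w\le1$, and the result follows from (6).

**End of Proof of Corollary 3.3.**

Assumption 3.1 fails if the drug is effective for some parameter values and has no effect for others. It can be removed by comparing with a slightly sicker patient. Let $B\triangleq\int_D\max_\theta|f'(v;\theta)|\,dv$, where the derivative is taken in the dose. This number is finite.

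**Corollary 3.4.** *Under Assumptions 2.1 and 2.2 alone, for every $R>1$ there is a monotone policy with*

$$V_1^\pi(x)\le\Gamma(R)\,J_1(x+TB/R)\qquad\text{for all }x\in X.$$

*In particular, if $h(x)=e^x$, some monotone policy is within a factor $e\,\Gamma(2+TB)$ of optimal.*

**Proof of Corollary 3.4:** Define

$$\tilde f(d;\theta)\triangleq f(\bar d;\theta)+\int_d^{\bar d}\max\Big\{|f'(v;\theta)|,\ R^{-1}\max_{\theta'}|f'(v;\theta')|\Big\}\,dv.$$

The integrand is decreasing in $v$ and varies by a factor of at most $R$ over $\theta$. Thus $\tilde f$ satisfies Assumptions 2.1 and 3.1. Also, $f\le\tilde f\le f+B/R$.

Apply the construction of Theorem 3.2 to $\tilde f$, and let $\tilde J_t$ be the corresponding solution of (1). Since $U_{t+1}$ is increasing, (11) remains true when $\tilde f$ is replaced by $f$. The resulting policy therefore has $V_1^\pi\le\Gamma(R)\tilde J_1$ on $X$ under the original dynamics. Induction in (1) gives $\tilde J_1(x)\le J_1(x+TB/R)$. If $h(x)=e^x$, induction also gives $J_1(x+s)\le e^sJ_1(x)$ for $s\ge0$, and we take $R=2+TB$.

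**End of Proof of Corollary 3.4.**

## 4 Tightness with respect to the efficacy ratio

Define the *price of monotonicity* $\Pi(R)$ as the infimum of all $M$ with the following property: every instance satisfying Assumptions 2.1, 2.2, and 3.1 has a monotone policy with $V^\pi_1\le MJ_1$ on $X$. The function $\Pi$ is increasing, and Theorem 3.2 states that $\Pi\le\Gamma$.

**Theorem 4.1.** *The following lower bounds hold.*

*(a) For every $R>1$, with $\rho\triangleq R^{1/3}$, we have $\Pi(R)\ge1+\dfrac{\rho-1}{\rho^2+\rho+2}$.*

*(b) For every $R\ge2^{32}$, we have $\Pi(R)\ge\dfrac{\log_2R}{512\log_2\log_2R}$.*

*Both hold even when $c$ is linear, $h$ is a ramp, $\mathcal P$ is a polytope, and $f$ is decreasing in $\theta$. Consequently, there is a universal constant $\kappa>0$ such that*

$$\kappa\,(\Gamma(R)-1)\le\Pi(R)-1\le\Gamma(R)-1\qquad\text{for all }R>1.\tag{12}$$

**Proof of Theorem 4.1:** We first deduce (12) from (a) and (b). For all sufficiently large $R$, it follows from (b) and (4). On any bounded range of $R$, it follows from (a), because $3(\rho-1)\ge\ln R\ge\Gamma(R)-1$.

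For (a), take $T=1$, $D=[0,1]$, $X=[R,3R]$, $c(d)=d$, and $h(x)=x^+$. The three dose-response curves are $-Rd$, $1-R-d$, and $-3R-d$. Let $\mathcal P$ be the segment joining $(\rho^{-2},0,1-\rho^{-2})$ and $(0,\rho^{-1},1-\rho^{-1})$. On $X$,

$$Q_1(x,d)=d+\max\{\rho^{-2}(x-Rd)^+,\ \rho^{-1}(x+1-R-d)^+\}.$$

Put $q\triangleq\rho^2+\rho+1$, so that $R-1=(\rho-1)q$ and $R<\rho q\le3R$. Then $Q_1(R,1)=1$ and $Q_1(\rho q,0)=q/\rho$, whereas

$$Q_1(R,d)\ge1+(\rho-1)(1-d),\qquad Q_1(\rho q,d')\ge\frac q\rho\left(1+(\rho-1)\frac{d'}q\right).$$

A monotone policy has $d\le d'$, and so $\max\{1-d,\,d'/q\}\ge1/(q+1)$. This proves (a).

For (b), fix an integer $G\ge3$ and put $L\triangleq2^G$. We will show that

$$\Pi(16^L)\ge\frac{L}{64\,G}.\tag{13}$$

Given $R\ge2^{32}$, the largest $G$ with $16^L\le R$ satisfies $L>(\log_2R)/8$ and $G\le\log_2\log_2R$. Thus (13) implies (b). From now on, $R\triangleq16^L$.

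We first describe a game on a grid, and then encode it as an RGD instance. Patients who move along a row will not need the drug. Patients who move down a column will need it, but will be slightly healthier wherever the two meet. A monotone policy cannot treat the columns without also treating the rows.

*The game.* Put $K\triangleq G^2$, $\tau\triangleq4^{-G}$, and $\sigma_l\triangleq4^{L+2G-l}$ for $1\le l\le L$. The nodes are the pairs $(k,l)$ with $0\le k\le K+1$ and $0\le l\le L+1$. Those with $1\le k\le K$ and $1\le l\le L$ are *interior*. Horizontal arcs increase $l$ by one, and vertical arcs increase $k$ by one. A *path* runs from the root $(0,0)$ to the sink $(K+1,L+1)$ and has $T\triangleq K+L+2$ arcs. Rows $1,\dots,K$ are split into $G$ consecutive blocks of $G$ rows. Within each block, the rows have *types* $j(k)=G,G-1,\dots,1$, in this order.

Each arc $a$ has a drift $\alpha_a$, an efficacy $\beta_a$, and a multiplier $\omega_a$. For $1\le l\le L$, the vertical arc leaving $(k,l)$ has the following data.

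| Row | $\alpha_a$ | $\beta_a$ | $\omega_a$ |
|---|---|---|---|
| $k=0$ | $-\tau\sigma_l$ | $1$ | $1$ |
| $1\le k<K$ | $-\tau\sigma_l$ | $2^{2-j(k)}\sigma_l$ | $2$ if $j(k)=1$, and $1$ otherwise |
| $k=K$ | $\sigma_l$ | $2\sigma_l$ | $2/\sigma_l$ |

All other arcs are *neutral*, meaning that $(\alpha_a,\beta_a,\omega_a)=(0,1,1)$. Note that $|\alpha_a|\le R$, $1\le\beta_a\le R$, and $\omega_a\le2$.

Play starts at the root with position $y=0$ and weight $w=1$. At each node before the sink, the decision-maker chooses $u\in[0,1]$ and pays $wu$. Nature then chooses an outgoing arc $a$. The position becomes $y+\alpha_a-\beta_au$, and the weight becomes $\omega_aw$. At the sink, the decision-maker pays $wy^+$.

**Claim 4:** The decision-maker has a strategy that pays at most 3 on every path.

**Proof of Claim 4:** At an interior node $(k,l)$ of type $j$, put $s\triangleq-y/\sigma_l$, and choose $u=2^{-j}$ if $4^{-j}\le s<4^{1-j}$. In all other cases, choose $u=0$.

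The interior nodes of a path are consecutive. Along them, $s$ is nonnegative and increasing, and each horizontal arc multiplies it by at least 4. Hence at most one payment is made in each row, and the values of $u$ within a block sum to less than 1.

Suppose that the path leaves an interior node of type $j$ by a vertical arc $a$, with $s\ge4^{-j}$. Then $s+\beta_au/\sigma_l\ge4^{1-j}$, because either $s\ge4^{1-j}$ already or $\beta_au=4^{1-j}\sigma_l$. A path that enters a block vertically at an interior node does so with $s\ge\tau=4^{-G}$. By induction over the rows, if it also leaves that block vertically from an interior node, then $s+\beta_au/\sigma_l\ge1$ at that node. It pays nothing afterward, either at the nodes or at the sink.

Payments before the sink thus occur only in the first two blocks whose interior the path visits. These have weights 1 and 2. A payment at the sink requires a vertical arc out of an interior node of row $K$, since no other drift is positive. By the preceding paragraph, it also requires the path to enter the interior within the last block. In that case, the payment at the sink is at most $(2/\sigma_l)\sigma_l=2$, and the earlier payments total at most 1.

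**End of Proof of Claim 4.**

*The instance.* We store the current node in the leading digits of the disease condition. Number the nodes $0,1,2,\dots$ in order of increasing $k+l$. Give the node $v$ with number $i$ the *level* $N_v\triangleq(T+2)^i-1$, and let $\bar N$ be the level of the sink. For an arc $a$, let $N_a$ be the level of its tail, and let its *jump* $\Delta_a\ge1$ be the level of its head minus $N_a$. Distinct arcs have distinct jumps, and jumps strictly increase along every path.

Let $\lambda\ge R$ be a large number. Let $D$ be the union of consecutive closed intervals $I_0,\dots,I_{2\bar N}$, starting at 0, where $I_i$ has length $\lambda^i$. The left endpoint $\underline d_N$ of $I_{2N}$ satisfies $\underline d_N\le2\lambda^{2N-1}$.

Let $\phi_0$ be the continuous function that vanishes at 0, is affine on each $I_i$, and rises by 1 on even intervals and by $R$ on odd intervals. For each arc $a$, define $\phi_a$ in the same way, except that it rises by $\beta_a$ on $I_{2N_a}$. These functions are increasing, and they are concave because $\lambda\ge R$. On each interval, their slopes differ by a factor of at most $R$.

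Put $A\triangleq T(R+1)(\bar N+2)$ and $S\triangleq3A$. Neither depends on $\lambda$. The set $\Omega$ has one element $\theta_a$ for each arc, and one more element $\theta_0$ that we call a *cure*. Define

$$\begin{aligned}f(d;\theta_a)&\triangleq S\Delta_a+\big[\alpha_a+(R+1)N_a-\phi_a(d)\big],\\f(d;\theta_0)&\triangleq-(T+1)S\bar N-\phi_0(d),\end{aligned}\tag{14}$$

together with

$$c(d)\triangleq d,\qquad h(x)\triangleq\lambda^{2\bar N}(x-S\bar N)^+,\qquad X\triangleq\{0\}.$$

The bracket in (14) has absolute value at most $A/T$. Hence the curves do not cross, and $\Omega$ can be ordered so that $f$ is decreasing in $\theta$. Assumptions 2.1, 2.2, and 3.1 hold.

Let $p_a$ put mass $\omega_a\lambda^{-2\Delta_a}$ on $\theta_a$ and the remaining mass on $\theta_0$. Let $\mathcal P$ be the convex hull of the pmfs $p_a$. Suppose that nature uses a sequence of these pmfs whose jumps sum to $N$ and whose multipliers have product $w$. Then the probability of no cure is $w\lambda^{-2N}$. On that event, the condition is $SN+y$, where $y$ is the sum of the brackets in (14) and $|y|\le A$.

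Nature is now free to use arcs that do not form a path. The next claim shows that it gains almost nothing by doing so.

**Claim 5:** For large $\lambda$, we have $J_1(0)\le4$.

**Proof of Claim 5:** After a cure, $h$ vanishes at the end of the course whatever happens, so zero doses incur no further disutility. Before a cure, the outcomes observed so far identify a sequence of arcs, with total jump $N$, say. If these arcs form an initial segment of a path, give the dose $\underline d_N+\lambda^{2N}u$, with $u$ chosen as in Claim 4. Otherwise, give $\underline d_{\min\{N,\bar N\}}$.

The maximum in (1) is attained at some $p_a$. Backward induction therefore shows that $J_1(0)$ is at most the largest expected disutility of this strategy over sequences $p_{a_1},\dots,p_{a_T}$. Fix such a sequence.

The baseline doses $\underline d$ contribute at most $T2^{T+1}/\lambda$ in expectation. As long as the arcs follow a path, $y$ evolves exactly as in the game, and the terms $\lambda^{2N}u$ contribute the game's payments. If the whole sequence is a path, the expected terminal disutility is the game's payment at the sink. By Claim 4, these game payments total at most 3.

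It remains to bound the expected terminal disutility when the sequence is not a path. Let $N$ now be its total jump. If $N<\bar N$, the terminal disutility is zero because $S>A$. If $N>\bar N$, its expectation is at most $2^T\lambda^{-2}(TS\bar N+A)$.

Suppose that $N=\bar N$. Expand $\sum_t\Delta_{a_t}-\bar N=0$ in powers of $T+2$. The coefficient belonging to a node is the number of arcs in the sequence that enter it minus the number that leave it, plus 1 at the root and minus 1 at the sink. These integers have absolute value at most $T+1$, so they all vanish. The arcs thus form an integral unit flow in an acyclic graph. In other words, they are the arcs of a path, taken in a different order.

Let $n_t\triangleq\sum_{i<t}\Delta_{a_i}$. The path order is the unique order in which the jumps increase, so it uniquely minimizes $\sum_tn_t$. In that order, the sum equals $\sum_tN_{a_t}$. For our sequence, therefore, $\sum_t(n_t-N_{a_t})\ge1$. The dose $d_t$ lies in $I_{2n_t}$, so $\phi_{a_t}(d_t)\ge(R+1)n_t$. A path has at most one positive drift. Hence the final position satisfies

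$$y\le\sum_t\alpha_{a_t}-(R+1)\sum_t(n_t-N_{a_t})\le R-(R+1)<0,$$

and the terminal disutility is zero.

In all cases, the expected disutility is at most $3+O(1/\lambda)$, uniformly over sequences.

**End of Proof of Claim 5.**

**Claim 6:** Every monotone policy $\pi$ has $V_1^\pi(0)>L/(16G)$.

**Proof of Claim 6:** Suppose that $V\triangleq V_1^\pi(0)\le L/(16G)$. For any path, let nature use the pmfs $p_a$ along it, and consider the event of no cure. The node $v=(k,l)$ is always visited in session $t=k+l+1$. If the condition there is $SN_v+y$, define

$$u\triangleq\lambda^{-2N_v}\big(\pi_t(SN_v+y)-\underline d_{N_v}\big)^+.$$

The policy may use doses outside $I_{2N_v}$, so $y$ need not follow the rules of the game exactly. However, the following four properties hold.

1. At each node, $u$ is an increasing function of $y$, because $\pi$ is monotone.
2. After an arc $a$, the position is at least $y+\alpha_a-\beta_au$, because $\phi_a$ is increasing and concave.
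3. The position after a vertical arc $a$ is at most $\alpha_a$ plus the position that the horizontal arc from the same node would have produced. This holds because $\phi_a\ge\phi_0$, and horizontal arcs use $\phi_0$.
4. On every path, the payments $wu$ and the final payment $wy^+$ total at most $V$. This holds because $v$ is reached without a cure with probability $w\lambda^{-2N_v}$.

From any node, the sink can be reached along neutral arcs. By property 2, the payments along such a continuation total at least $wy$. Property 4 then gives

$$wy\le V\qquad\text{at every node of every path.}\tag{15}$$

For $1\le k\le K$, consider the path that goes down column 0, across row $k$, and down column $L+1$. All its arcs are neutral. Let $u_{kl}$ be its value of $u$ at $(k,l)$. Properties 2 and 4 show that $\sum_lu_{kl}\le V$ and that its position is always at least $-V$. Since $\sum_{k=1}^K2^{2-j(k)}\le4G$, some column $l\in\{1,\dots,L\}$ satisfies

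$$\sum_{k=1}^K2^{2-j(k)}u_{kl}\le\frac{4GV}{L}\le\frac14.\tag{16}$$

Now consider the path that goes across row 0, down column $l$, and across row $K+1$. Its weight is at least 1 in rows $0,\dots,K$. For $1\le k\le K$, apply (15) after a horizontal move from $(k-1,l)$, and use property 3. This shows that the position of our path at $(k,l)$ is at most

$$V-\tau\sigma_l\le V-4^G\le-V.$$

By property 1, its value of $u$ there is at most $u_{kl}$. Its values of $u$ in row 0 sum to at most $V$. Property 2 and (16) now show that it reaches row $K+1$ with

$$y\ge\sigma_l-K\tau\sigma_l-\frac{\sigma_l}4-V\ge\frac{\sigma_l}2,$$

where we used $K\tau\le9/64$ and $V\le\sigma_l/64$. The weight there is $2^G/\sigma_l$. Hence $wy\ge L/2>V$, which contradicts (15).

**End of Proof of Claim 6.**

Claims 5 and 6 prove (13).

**End of Proof of Theorem 4.1.**

The instance in part (b) has a single initial condition. Tailoring the monotone policy to the patient's initial condition therefore does not improve the order $\ln R/\ln\ln R$.

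## 5 Numerical values

Suppose that $\Omega\subset[\theta_{\min},\theta_{\max}]$ with $0<\theta_{\min}<\theta_{\max}$, and let $k>0$. The linear response $-\theta d$, the inverse-power response $-k\ln(\theta+d)$, and the Emax response $-kd/(\theta+d)$ have marginal effects $\theta$, $k/(\theta+d)$, and $k\theta/(\theta+d)^2$, respectively. In each case, the derivative of the logarithm of the marginal effect with respect to $\ln\theta$ lies in $[-1,1]$. Assumption 3.1 thus holds with $R=\theta_{\max}/\theta_{\min}$.

Table 1 evaluates the fraction in (3) at the listed value of $z$, rounded upward.

| $R$ | 1.1 | 1.5 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $z$ | 1.05 | 1.21 | 1.37 | 1.92 | 2.35 | 3.80 |
| $\Gamma(R)\le$ | 1.05 | 1.22 | 1.38 | 1.93 | 2.38 | 3.83 |

Table 1: Guarantees for the monotone policy (9), valid for every uncertainty set and every number of sessions.

The experiments of Sinha et al. [8] use the inverse-power response with $\Omega\subset[1,2]$ and $h(x)=e^x$. Their interval set may thus be replaced by an entropy, likelihood, ellipsoidal, or any other set. By Corollary 3.3, some monotone policy then exceeds the robust optimum by at most 38% of the optimal policy's worst-case dose disutility, however long the course.

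These guarantees are for the worst case. The instances in Theorem 4.1(b) use many parameter values and very small probabilities, and the loss for a particular uncertainty set may be far smaller. Inequality (12) determines the relative loss only up to a constant factor. We have not determined the exact function $\Pi(R)$, or its leading constant as $R\to1$ or as $R\to\infty$.
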